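# Labels, unlabeled points and centers: optimal rates of sparse regression with Mercer kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression with bounded outputs from $n$ labeled and $m$ unlabeled points, using kernel expansions with at most $k$ centers taken from the data. We assume that the kernel is a bounded Mercer kernel and that the regression function is the image of an $L^p$ function, $1\le p\le2$, under its integral operator. For each polynomial decay of the eigenvalues, we bound the expected error in terms of $n$, $m$ and $k$. The bound is optimal up to a constant factor for the Gaussian kernel on spheres in $\mathbb R^d$ with $d\ge2\sqrt n+1$. With no condition on the eigenvalues and no limit on $k$, it equals
$$n^{-2/3}+n^{-1/2}(n+m)^{-(1-1/p)},$$
and the lower bound holds for all learners. In this case unlabeled data improve the minimax exponent exactly when $1<p<6/5$, and the semi-supervised greedy algorithm with penalized stopping is optimal up to a logarithm. We also treat $\ell^1$-bounded targets for $C^s$ Mercer kernels on $[0,1]^d$ with input density bounded below. There the same algorithm is optimal, up to a logarithm and in the worst case over kernels, among data-centered expansions computed from the sample and its Gram matrix.

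*Keywords:* Semi-supervised learning; Sparsity; Greedy algorithm; Data-dependent hypothesis space; Minimax rate

## 1. Introduction

Many kernel methods return a function of the form
$$\sum_{i=1}^{n+m}\alpha_iK(x_i,\cdot),$$
where $x_1,\dots,x_n$ carry labels and the other $m$ inputs do not. Error bounds in such data-dependent hypothesis spaces were developed by Wu and Zhou (2008) and Shi, Feng, and Zhou (2011). Chen, Zhou, Tang, Li, and Pan (2013) proposed to pick a few of the $n+m$ centers greedily. They argued that unlabeled data then improve the learning rate without a manifold assumption, up to a limit set by the number of labels.

Their analysis leaves two questions open.

- **The value of unlabeled data.** Their bound does not depend on $m$. It compares the algorithm with a function whose centers need not belong to the sample, and it does not count the cost of moving those centers. They name lower bounds and a finer treatment of the unlabeled data as open problems.
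- **The size of the expansion.** Their theorem requires at least $n$ greedy steps, so it does not say how few centers suffice.

For kernel regression under Hilbert-scale source conditions, the supervised minimax rates are due to Caponnetto and De Vito (2007). Rudi, Camoriano, and Rosasco (2015) attain these rates with few centers. Unlabeled points have been used to obtain the usual rates for targets outside the reproducing kernel Hilbert space (RKHS); see Blanchard and Krämer (2010).

Separations between supervised and semi-supervised learning are known under cluster assumptions (Singh, Nowak, & Zhu, 2008), under manifold assumptions (Niyogi, 2013), and for specially constructed classification problems (Göpfert et al., 2019). Targets with an $L^p$ weight function have been studied in random feature models by Celentano, Misiakiewicz, and Montanari (2021) and Chen, Long, and Wu (2023). The latter obtain the Monte Carlo approximation rate $N^{-(1-1/p)}$ from $N$ features. To our knowledge, the joint minimax dependence on $n$, $m$ and $k$ has not been determined.

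We answer both questions for Mercer kernels and bounded outputs.

- Under an $L^p$ source condition and polynomial eigenvalue decay, we prove an upper bound for all $n,m,k$. A lower bound for the Gaussian kernel in high dimension matches it with no logarithmic gap.
- In that setting we find exactly when unlabeled data improve the minimax exponent, and how many exhaust the gain. They reduce the error and the necessary number of centers by the same factor. The target lies in the RKHS, and no manifold or cluster structure is assumed. Learners that are linear in the labels cannot obtain the gain.
- The semi-supervised greedy algorithm, with a different stopping rule, is optimal up to a logarithm when no eigenvalue decay is assumed.
- For $C^s$ kernels, $\ell^1$-bounded targets and input density bounded below, the same algorithm is optimal up to a logarithm among data-centered expansions computed from the sample and its Gram matrix. For these learners, unlabeled data improve the worst-case exponent exactly when $s/d<(\sqrt3-1)/2$.

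Section 2 describes the algorithms, and Section 3 states the results. Upper bounds are proved in Section 4 and lower bounds in Section 5. Section 6 concludes.

## 2. The sparse semi-supervised algorithms

Let $\mathcal X$ be a separable metric space. Throughout, $K$ is a Mercer kernel on $\mathcal X$ (continuous, symmetric and positive semi-definite) with $K(x,x)\le1$. Write $K_x=K(x,\cdot)$, and let $\mathcal H_K$ be the RKHS, with norm $\|\cdot\|_K$.

Let $\rho$ be a distribution on $\mathcal X\times[-1,1]$ with marginal $\mu$ and regression function $f_\rho$. Put $N=n+m$. We observe independent examples $(x_i,y_i)\sim\rho$ for $i\le n$ and $x_i\sim\mu$ for $n<i\le N$. The *risk* of an output $\hat f$ is $\mathbb E\|\hat f-f_\rho\|_\mu^2$, where $\|\cdot\|_\mu$ is the $L^2(\mu)$ norm. For $r\in\{n,N\}$, set
$$\|f\|_r^2=\frac1r\sum_{i\le r}f(x_i)^2,\qquad \mathcal E_{\mathbf z}(f)=\|y-f\|_n^2,$$
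$$\Sigma=\int K_x\otimes K_x\,d\mu(x),\qquad \Sigma_r=\frac1r\sum_{i\le r}K_{x_i}\otimes K_{x_i}.$$
Thus $\langle f,\Sigma f\rangle_K=\|f\|_\mu^2$ and $\langle f,\Sigma_rf\rangle_K=\|f\|_r^2$. For $\mathbf c\in\mathbb R^N$, write
$$u_{\mathbf c}=\frac1N\sum_{i\le N}c_iK_{x_i},\qquad |\mathbf c|_p=\Big(\frac1N\sum_{i\le N}|c_i|^p\Big)^{1/p}.$$
The coefficients of $u_{\mathbf c}$ have absolute sum $|\mathbf c|_1\le|\mathbf c|_p$. Let $\pi$ denote truncation to $[-1,1]$.

**Definition 1.** A *$k$-center learner* is a possibly randomized rule with output $\pi(\sum_{i\in S}\alpha_iK_{x_i})$, where $S\subset\{1,\dots,N\}$ and $|S|\le k$. It is a *Gram learner* if $S$ and the $\alpha_i$ are computed from the sample and the matrix $(K(x_i,x_l))_{i,l\le N}$ alone.

We use two Gram learners. In the first, $\omega\in(0,1]$ is fixed and $\kappa$ is the absolute constant of Lemma 2.

**Table 2.1.** Semi-supervised greedy algorithm.

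> **Input:** the sample, $K$ and $k$.
>
> **Step 1.** Put $f_0=0$. For $j=1,\dots,k$, choose $z_j\in\{x_1,\dots,x_N\}$ with
> $$|\langle y-f_{j-1},K_{z_j}\rangle_n|\ge\omega\max_{i\le N}|\langle y-f_{j-1},K_{x_i}\rangle_n|,$$
> and let $f_j$ minimize $\mathcal E_{\mathbf z}$ over the span of $K_{z_1},\dots,K_{z_j}$.
>
> **Step 2.** Choose $\hat\jmath\in\{1,\dots,k\}$ minimizing $\mathcal E_{\mathbf z}(\pi f_j)+\kappa j\log(2N)/n$.
>
> **Output:** $\pi f_{\hat\jmath}$.

When $0<k_0\le K\le k_1$, the normalized selection rule of Chen et al. (2013) is an instance of Step 1 with $\omega=k_0/k_1$, reading their printed "arg min" as "arg max". Step 2 replaces their stopping rule by a penalized one, as in Barron, Cohen, Dahmen, and DeVore (2008).

The second algorithm uses greedy selection only to compress a regularized estimate.

**Table 2.2.** Regularization followed by greedy compression.

> **Input:** the sample, $K$, $p\in[1,2]$, an integer $j\ge1$ and $t>0$.
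>
> **Step 1.** Over $\mathbf c\in\mathbb R^N$ and $v\in\mathcal H_K$, minimize
> $$\mathcal E_{\mathbf z}(u_{\mathbf c}+v)+t\big(|\mathbf c|_p+N^{1-1/p}\|v\|_K\big)^2.$$
> Put $\tilde f=u_{\mathbf c}+v$.
>
> **Step 2.** Choose $S$ by Lemma 4. Let $P$ be the orthogonal projection of $\mathcal H_K$ onto the span of $\{K_{x_i}:i\in S\}$, and put $P^\perp=I-P$.
>
> **Step 3.** Approximate $P^\perp u_{\mathbf c}$ by $j$ orthogonal greedy steps in $\mathcal H_K$, using the normalized nonzero vectors $P^\perp K_{x_i}$, $i\le N$. Call the result $u'$.
>
> **Output:** $\pi(P\tilde f+u')$.

Step 1 is a finite-dimensional convex problem, since $v$ may be projected onto the span of the $K_{x_i}$. Penalizing two components in different norms is in the spirit of Chernozhukov, Hansen, and Liao (2017). Here $v$ stands for the centers that the sample has missed, and its price grows with $N$.

## 3. Main results

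Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, and let $L_Kg=\int g(u)K_u\,d\mu(u)\in\mathcal H_K$.

**Definition 2.** For $1\le p\le2$ and $\beta\ge0$, the *source model* $\mathcal P(K,p,\beta)$ consists of all $\rho$ such that
$$f_\rho=L_Kg\ \text{ with }\ \|g\|_{L^p(\mu)}\le1,\qquad \sum_{i>j}\lambda_i\le j^{-\beta}\ \text{ for all } j\ge1.$$
In this model we put $\theta=2-2/p$ and $\gamma=2+\beta+\beta\theta$.

The first condition is the population form of an $\ell^p$ bound on the coefficients. Like the usual source condition, which is the case $p=2$, it relates $f_\rho$ to $\mu$. The second condition always holds when $\beta=0$.

**Definition 3.** For $s>0$, the *smooth model* $\mathcal Q(s,d)$ consists of all pairs $(K,\rho)$ on $\mathcal X=[0,1]^d$ such that $K$ has Hölder norm $\|K\|_{C^s(\mathcal X\times\mathcal X)}\le1$, $\mu$ is at least half of Lebesgue measure, and
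$$f_\rho=\sum_{l\ge1}b_lK_{u_l},\qquad u_l\in\mathcal X,\qquad\sum_l|b_l|\le1.$$
In this model we put $\beta=\theta=s/d$ and $\gamma=2+2s/d$.

With the exponents of the model under discussion, define
$$\Psi_\infty=n^{-\frac{\gamma}{\gamma+1}}+n^{-\frac{1+\beta}{2+\beta}}N^{-\frac{\theta}{2+\beta}},\qquad a_k=k^{-\gamma}+k^{-1-\beta}N^{-\theta},\qquad\Psi_k=\Psi_\infty+a_k.$$
Constants $C,c>0$, and those implied by $\asymp$, depend only on $(p,\beta)$ or $(s,d)$, and on $\omega$ and $\nu$ where these appear.

**Theorem 1.** *For every Mercer kernel with $K(x,x)\le1$ and all $n,k\ge1$, $m\ge0$, there is a $k$-center learner whose risk is at most $C\Psi_k$ on $\mathcal P(K,p,\beta)$. Unless $k$ is below an absolute constant, it is the algorithm of Table 2.2 with suitable $j$ and $t$.*

**Theorem 2.** *Let $\mathcal X$ be the unit sphere of $\ell^2$, or of $\mathbb R^d$ with $d\ge2\sqrt n+1$. Suppose that $K(u,x)=F(\langle u,x\rangle)$, where $F(t)-F(-t)\ge\nu t$ on $[0,1]$ for some $\nu>0$. Then the worst-case risk over $\mathcal P(K,p,\beta)$ is at least*

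1. *$c\Psi_\infty$ for every learner, whatever the form of its output;*
2. *$c\Psi_k$ for every $k$-center learner;*
3. *$c\,n^{-\gamma_0/(\gamma_0+1)}$, where $\gamma_0=(1+\beta)(1+\theta)$, for every learner of the form $\sum_{i\le n}y_iW_i$ whose functions $W_i$ depend only on the inputs and on $\mu$.*

The linear kernel and the Gaussian kernel of any fixed width satisfy this hypothesis.

To interpret the bounds, put
$$j_*=\max\big\{n^{1/(\gamma+1)},\,(nN^{-\theta})^{1/(2+\beta)}\big\}.$$
In both models, direct substitution gives
$$1\le j_*\le n^{\frac1{2+\beta}},\qquad\frac{j_*}n\le a_{j_*}\le\frac{2j_*}n,\qquad\Psi_\infty\asymp\frac{j_*}n,\qquad\Psi_k\asymp\min_{1\le j\le k}\Big(\frac jn+a_j\Big).\tag{3.1}$$

**Corollary 1.** *Let $K$ be as in Theorem 2 on the sphere of $\ell^2$, and let $1<p\le2$. The minimax risk over $\mathcal P(K,p,\beta)$ has order $\Psi_\infty$. To attain this order, a number of centers of order $n\Psi_\infty$ is necessary and sufficient. Unlabeled data improve the exponent of $n$ if and only if*
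$$\beta\theta^2+3\theta<1.$$
*In that case the best rate $n^{-\gamma/(\gamma+1)}$ is reached exactly when $N$ has at least the order of $n^{(1+\beta\theta)/(\theta(\gamma+1))}$.*

**Proof.** Use Theorems 1 and 2, (3.1), and the inequality $a_k\ge(j_*/k)a_{j_*}$ for $k\le j_*$. The first term of $\Psi_\infty$ dominates exactly when $N^\theta\ge n^{(1+\beta\theta)/(\gamma+1)}$. This fails at $N=n>1$ exactly when $\beta\theta^2+3\theta<1$. □

For example, take $\beta=0$ and $p=12/11$. The supervised minimax rate is $n^{-7/12}$, and it requires $n^{5/12}$ centers. With $m=n^2$ the rate becomes $n^{-2/3}$, and $n^{1/3}$ centers suffice. A linear learner cannot beat $n^{-7/13}$ even if it knows $\mu$. This covers ridge regression and manifold regularization with parameters that do not depend on the labels.

For $p=2$ and $\beta>0$ we recover the exponent $(2+2\beta)/(3+2\beta)$ of Caponnetto and De Vito (2007). For $p=1$ the rate does not depend on $m$. So, with an unrestricted marginal, a bare $L^1$ bound gives unlabeled data no minimax value, while every sufficiently small $p>1$ gives a polynomial gain.

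We next turn to the greedy algorithm. It needs no knowledge of $p$ or $s$.

**Theorem 3.** *The algorithm of Table 2.1 has risk at most $C\log(2N)\Psi_k$ on $\mathcal P(K,p,0)$, for every Mercer kernel with $K(x,x)\le1$. The same bound, with the exponents of Definition 3, holds on $\mathcal Q(s,d)$.*

**Theorem 4.** *Every $k$-center Gram learner has worst-case risk at least $c\Psi_k$ over $\mathcal Q(s,d)$, even when $\mu$ is known to be uniform.*

With no limit on $k$, the optimal rate of Gram learners in the smooth model is therefore, up to $\log(2N)$,
$$n^{-\frac{2d+2s}{3d+2s}}+n^{-\frac{d+s}{2d+s}}(n+m)^{-\frac{s}{2d+s}}.$$
At $m=0$ the second term has the worse exponent exactly when $2(s/d)^2+2s/d<1$, that is, when $s/d<(\sqrt3-1)/2$.

For these targets, the exponent stated by Chen et al. (2013) is at most $(d+2s)/(2d+2s)$. Ours is larger already at $m=0$, under the additional assumptions of positive semi-definiteness and a lower density bound. Theorem 4 concerns Gram learners because a learner that may evaluate $K$ anywhere in the cube could use a grid in place of unlabeled points.

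## 4. Error analysis

The main idea is as follows. Moving the centers of $f_\rho$ to the sample leaves a remainder of squared RKHS norm $O(N^{-\theta})$. We learn this remainder from the labels, and with $j$ centers its contribution falls to $j^{-1-\beta}N^{-\theta}$. This is why $n$ and $N$ enter the rate as a product.

### 4.1. Estimate of the sample error

Put $\ell_r=9\log(3r)/r$, which decreases in $r$. By (3.1),
$$\ell_n\le C\Psi_\infty,\qquad\ell_n\le Cj^{-1-\beta}\quad\text{for }1\le j\le j_*.\tag{4.1}$$
The first lemma is a standard comparison of norms. We include a proof.

**Lemma 1.** *With probability at least $1-2/r$, every $f\in\mathcal H_K$ satisfies*
$$\|f\|_\mu^2\le2\|f\|_r^2+\ell_r\|f\|_K^2,\qquad\|f\|_r^2\le2\|f\|_\mu^2+\ell_r\|f\|_K^2.$$

**Proof.** Let $X_i=K_{x_i}\otimes K_{x_i}$, let $X_i'$ be independent copies, and put $\Delta=\sup_{\|f\|_K\le1}(\|f\|_\mu^2-2\|f\|_r^2)$. We have $X_i'-2X_i=\frac32(X_i'-X_i)-\frac12(X_i+X_i')$. Jensen's inequality and symmetrization with random signs $\epsilon_i$ give
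$$\mathbb Ee^{2r\Delta/9}\le1+\mathbb E\operatorname{tr}\exp\Big(\frac13\sum_i\epsilon_i(X_i'-X_i)-\frac19\sum_i(X_i+X_i')\Big).$$
The trace is taken on the span of the $2r$ kernel sections involved.

For fixed symmetric matrices, Tropp (2012, Corollary 3.3 and Lemma 4.3) gives
$$\mathbb E\operatorname{tr}\exp\Big(A_0+\sum_i\epsilon_iA_i\Big)\le\operatorname{tr}\exp\Big(A_0+\frac12\sum_iA_i^2\Big).$$
Since $(X_i'-X_i)^2\preceq2(X_i+X_i')$, we obtain $\mathbb Ee^{2r\Delta/9}\le1+2r$. Markov's inequality yields $\mathbb P(\Delta>\ell_r)\le1/r$. Exchanging $X_i$ and $X_i'$ proves the second inequality. □

**Lemma 2.** *There are an absolute constant $\kappa$ and a random variable $U\ge0$ with $\mathbb EU\le C$ such that, for every $j\ge1$ and every combination $f$ of at most $j$ of $K_{x_1},\dots,K_{x_N}$,*
$$\|\pi f-f_\rho\|_\mu^2\le4\Big(\mathcal E_{\mathbf z}(\pi f)-\mathcal E_{\mathbf z}(f_\rho)+\frac{\kappa j\log(2N)}n\Big)+\frac Un.$$

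**Proof.** Put $G_f(x,y)=(\pi f(x)-y)^2-(f_\rho(x)-y)^2$, so that $|G_f|\le4$. We use the following consequence of Theorems 9.4, 9.5 and 11.4 of Györfi, Kohler, Krzyżak, and Walk (2002). Fix a linear space of dimension at most $j$ and draw $r$ independent examples. With probability at least $1-e^{-b}$, every $f$ in the space satisfies
$$\|\pi f-f_\rho\|_\mu^2\le\frac2r\sum_iG_f(x_i,y_i)+C\,\frac{j\log(2r)+b}r.$$

Fix a set $S$ of $j\le n/2$ indices and condition on the examples indexed by $S$. Apply this inequality to the $r\ge n/2$ other labeled examples and multiply it by $2r/n\ge1$. Restoring the omitted examples costs at most $16j/n$. Hence every $f$ with centers in $S$ satisfies
$$\|\pi f-f_\rho\|_\mu^2\le4\big(\mathcal E_{\mathbf z}(\pi f)-\mathcal E_{\mathbf z}(f_\rho)\big)+C\,\frac{j\log(2n)+b}n.$$
Replace $b$ by $b+j\log(2N)$ and sum the failure probabilities over $S$ and $j$. The total is at most $e^{-b}$, and integration in $b$ gives $U$. For $j>n/2$ the claim is trivial when $\kappa$ is large enough. □

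Step 1 of Table 2.2 minimizes $\mathcal E_{\mathbf z}(f)+t\|f\|_*^2$, where
$$\|f\|_*=\min_{\mathbf c}\big\{|\mathbf c|_p+N^{\theta/2}\|f-u_{\mathbf c}\|_K\big\}\ \ge\ \|f\|_K.$$

**Proposition 1.** *In the source model, let $1\le j\le j_*$ and $t=j/n+a_j$. Then*
$$\mathbb E\big[\|\tilde f-f_\rho\|_n^2+t\|\tilde f\|_*^2\big]\le Ct\,\big(1+\mathbb E\|f_\rho\|_*^2\big).$$

**Proof.** We project a low-dimensional space out of the noise, a device used for the Lasso by Dalalyan, Hebiri, and Lederer (2017).

Let $E$ be the span of the first $j$ eigenvectors of $\Sigma$, or its range if the rank is smaller. Let $Q$ be the projection onto $E^\perp$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\{(f(x_i))_{i\le n}:f\in E\}$. Put
$$\xi_i=y_i-f_\rho(x_i),\qquad\eta=(I-\Pi)\xi,\qquad\zeta=\frac1n\sum_{i\le n}\eta_iK_{x_i}.$$
Then $\langle\zeta,f\rangle_K=\langle\eta,f\rangle_n$ for all $f\in\mathcal H_K$, and so $Q\zeta=\zeta$. Let $p'$ be the conjugate exponent, so that $2/p'=\theta$. Hölder's inequality gives $|\langle\eta,f\rangle_n|\le Z\|f\|_*$, where
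$$Z=\max\big\{|(\zeta(x_l))_{l\le N}|_{p'},\ N^{-\theta/2}\|\zeta\|_K\big\}.$$

Comparing the objective at $\tilde f$ and at $f_\rho$ yields
$$\|\tilde f-f_\rho\|_n^2+t\|\tilde f\|_*^2\le2\|\Pi\xi\|_n\|\tilde f-f_\rho\|_n+2Z(\|\tilde f\|_*+\|f_\rho\|_*)+t\|f_\rho\|_*^2.$$
By Young's inequality,
$$\|\tilde f-f_\rho\|_n^2+t\|\tilde f\|_*^2\le4\|\Pi\xi\|_n^2+6Z^2/t+4t\|f_\rho\|_*^2.\tag{4.2}$$

Given all inputs, the $\xi_i$ are independent and centered, and each lies in an interval of length 2. Therefore
$$\mathbb E\|\Pi\xi\|_n^2\le\frac jn,\qquad\mathbb E\|\zeta\|_K^2\le\frac{\operatorname{tr}(Q\Sigma)}n\le\frac{j^{-\beta}}n.$$
If $p=1$, then $Z=\|\zeta\|_K$, so $\mathbb EZ^2\le(j/n)a_j\le t^2$.

Now let $p>1$. Put
$$\Lambda=\|Q\Sigma_nQ\|,\qquad T=\frac1N\sum_{l\le N}\|QK_{x_l}\|_K^2.$$
Both are at most 1, and $\mathbb ET\le j^{-\beta}$. Given the inputs, $\zeta(x)=\langle\xi,(I-\Pi)QK_x\rangle_n$ is sub-Gaussian with variance parameter at most $\Lambda\|QK_x\|_K^2/n$. Since $p'\ge2$ and $\|QK_x\|_K\le1$, the sub-Gaussian moment bound and Jensen's inequality give
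$$\mathbb E\big[\,|(\zeta(x_l))_l|_{p'}^2\ \big|\ x_1,\dots,x_N\big]\le Cp'\Lambda T^\theta/n.$$

The eigenvalue condition implies $\lambda_{j+1}\le Cj^{-1-\beta}$. By Lemma 1 and (4.1), $\Lambda\le2\lambda_{j+1}+\ell_n\le Cj^{-1-\beta}$ with probability at least $1-2/n$. Hence $\mathbb E\Lambda T^\theta\le Cj^{-1-\beta-\beta\theta}+2/n$, and
$$\mathbb EZ^2\le C\Big(\frac jn\,a_j+\frac1{n^2}\Big)\le Ct^2.$$
Taking expectations in (4.2) finishes the proof. □

### 4.2. Estimate of the hypothesis error

We first move the centers of $f_\rho$ to the sample.

**Lemma 3.** *In either model there is $\mathbf c\in\mathbb R^N$, not depending on the labels, such that*
$$\mathbb E|\mathbf c|_p^2\le4,\qquad\mathbb E\|f_\rho-u_{\mathbf c}\|_K^2\le CN^{-\theta},$$
*where $p=1$ in the smooth model. In the smooth model there is also, for each $i\ge1$, a subspace $E_i\subset\mathcal H_K$ with*
$$\dim E_i\le i,\qquad\sup_x\operatorname{dist}_K(K_x,E_i)^2\le Ci^{-\beta}.\tag{4.3}$$

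**Proof.** In the source model, let $\bar g=g\,\mathbf 1\{|g|\le N^{1/p}\}$ and $c_i=\bar g(x_i)$. The bias of $u_{\mathbf c}$ has norm at most $\int|g-\bar g|\,d\mu\le N^{-\theta/2}$. Its variance is at most $N^{-1}\int\bar g^2d\mu\le N^{-\theta}$. The variable $|\mathbf c|_p^p$ has mean at most 1 and variance at most 1. Since $2/p\le2$, it follows that $\mathbb E|\mathbf c|_p^2\le2$.

In the smooth model we use local polynomial reproduction (Wendland, 2005). Split a cube of side $h$ into $q^d$ equal subcubes, and take one point $z_a$ in each. If $q=q(s,d)$ is large enough, Markov's inequality for polynomials shows that the maximum modulus on the cube of a polynomial of degree less than $s$ is at most twice its maximum modulus on $\{z_a\}$.

By duality, each $u$ in the cube has weights $w_a$ with $\sum|w_a|\le2$ such that $\chi=\delta_u-\sum w_a\delta_{z_a}$ annihilates these polynomials. Subtracting a Taylor polynomial of $K$ gives
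$$\Big\|K_u-\sum_aw_aK_{z_a}\Big\|_K^2=\iint K\,d\chi\,d\chi\le Ch^s.\tag{4.4}$$
Applying this to a regular grid proves (4.3).

Now fix $u$. For each dyadic side length $2^{-i}\in[N^{-1/d},1]$, fix a dyadic cube of that side containing $u$. Let $h(u)$ be the smallest of these sides for which all $q^d$ subcubes contain an input, and use (4.4) on that cube. If there is no such side, put $h(u)=2$ and approximate $K_u$ by zero. For each of the sides considered,
$$\mathbb P\big(h(u)>2^{-i}\big)\le q^d\exp\big(-N(2^{-i}/q)^d/2\big).$$
Summation gives $\mathbb Eh(u)^s\le CN^{-s/d}$. Apply this to each $u_l$ and use the convexity of $\|\cdot\|_K^2$. The resulting coefficients have absolute sum at most 2. □

The next lemma is the ridge leverage construction of Nyström centers (Alaoui & Mahoney, 2015), with deterministic selection in place of sampling. We use the following row selection theorem of Cohen, Nelson, and Woodruff (2016). *If $A=\sum_{i\le N}v_i\otimes v_i$ satisfies $\|A\|\le1$ and $\operatorname{tr}A\le r$, where $r\ge1$, then there are weights $w_i\ge0$, at most $Cr$ of them nonzero, with $\|A-\sum w_iv_i\otimes v_i\|\le1/2$. The constant $C$ is absolute.*

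**Lemma 4.** *Let $\hat\tau$ be the sum of the eigenvalues of $\Sigma_N$ after the first $j$, and let $\lambda=\hat\tau/j+1/n$. There is a set $S$ with $|S|\le(c_0-1)j$, where $c_0$ is absolute, whose projection $P$ satisfies*
$$\|P^\perp\Sigma_NP^\perp\|\le\lambda,\qquad\operatorname{tr}(P^\perp\Sigma_N)\le4j\lambda.$$

**Proof.** Take $v_i=N^{-1/2}(\Sigma_N+\lambda)^{-1/2}K_{x_i}$. Then $\|A\|\le1$ and $\operatorname{tr}A\le j+\hat\tau/\lambda\le2j$. Let $S$ be the support of the weights, and put $\Sigma'=N^{-1}\sum w_iK_{x_i}\otimes K_{x_i}$.

The theorem gives $\Sigma_N\preceq2\Sigma'+\lambda I$. Since $P^\perp\Sigma'=0$, the first claim follows. Moreover,
$$P^\perp\preceq\lambda(\Sigma'+\lambda)^{-1}\preceq2\lambda(\Sigma_N+\lambda)^{-1}.$$
Taking the trace against $\Sigma_N$ proves the second claim. □

**Proposition 2.** *The function $\bar f=P\tilde f+u'$ of Table 2.2 has at most $c_0j$ centers, and*
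$$\|\tilde f-\bar f\|_K^2\le2\|\tilde f\|_*^2\Big(\frac{(4j\lambda)^\theta}j+N^{-\theta}\Big),\qquad\|\tilde f-\bar f\|_N^2\le\lambda\|\tilde f-\bar f\|_K^2.$$

**Proof.** Each greedy step adds at most one center to those in $S$. By Hölder's inequality, the bound $\|P^\perp K_x\|_K\le1$ and Lemma 4,
$$V:=\frac1N\sum_i|c_i|\,\|P^\perp K_{x_i}\|_K\le|\mathbf c|_p(4j\lambda)^{\theta/2}.$$
If a vector is a combination of unit dictionary elements with absolute coefficient sum $V$, then $j$ orthogonal greedy steps leave an error of at most $V/\sqrt j$ (DeVore & Temlyakov, 1996).

Now $\tilde f-\bar f=(P^\perp u_{\mathbf c}-u')+P^\perp v$, and the minimizing pair satisfies $|\mathbf c|_p+N^{\theta/2}\|v\|_K=\|\tilde f\|_*$. This proves the first bound. The second follows from Lemma 4, because $\tilde f-\bar f$ lies in the range of $P^\perp$. □

For Table 2.1 we combine the recursion of Barron et al. (2008) with the use of Gram–Schmidt lengths due to Siegel and Xu (2022) and Li and Siegel (2024).

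**Proposition 3.** *In the smooth model, and in the source model with $\beta=0$, the greedy iterates satisfy*
$$\mathbb E\big[\mathcal E_{\mathbf z}(f_j)-\mathcal E_{\mathbf z}(f_\rho)\big]\le Ca_j.$$

**Proof.** In both cases $\gamma=2+2\beta$ and (4.3) holds; for $\beta=0$ take $E_i=\{0\}$.

*Gram–Schmidt lengths.* Let $Q_i$ be the projection onto $E_i^\perp$. The operator $Q_i\Sigma_nQ_i$ has trace at most $Ci^{-\beta}$, so its $(i+1)$-st eigenvalue is at most $Ci^{-1-\beta}$. Add its first $i$ eigenvectors to $E_i$. This gives a space of dimension at most $2i$ from which every $K_x$ has squared $\|\cdot\|_n$-distance at most
$$Ci^{-1-\beta}\|Q_iK_x\|_K^2\le Ci^{-1-2\beta}.$$

Let $s_1\ge\dots\ge s_j$ be the eigenvalues of $G=(\langle K_{z_l},K_{z_{l'}}\rangle_n)_{l,l'\le j}$. We have just shown that $\sum_{l>2i}s_l\le Cj\,i^{-1-2\beta}$. Thus $s_{3i}\le Cj\,i^{-\gamma}$ whenever $3i\le j$. Since also $s_1\le j$, we get $s_l\le Cj\,l^{-\gamma}$ for all $l$.

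Let $d_l$ be the $\|\cdot\|_n$-distance from $K_{z_l}$ to the span of its predecessors. Then
$$\prod_{l\le j}d_l^2=\det G\le(Cj)^j(j!)^{-\gamma}\le(Cj^{1-\gamma})^j.$$
By the arithmetic–geometric mean inequality,
$$\sum_{l\le j}d_l^{-2}\ge cj^\gamma.\tag{4.5}$$

*The recursion.* Let $f^\circ$ be any combination of $K_{x_1},\dots,K_{x_N}$ with absolute coefficient sum at most $V$. Put $r_l=y-f_l$ and $\Delta_l=\mathcal E_{\mathbf z}(f_l)-\mathcal E_{\mathbf z}(f^\circ)$. We claim that
$$\Delta_j\le CV^2j^{-\gamma}.\tag{4.6}$$
We may assume $\Delta_j>0$, and then all earlier $\Delta_l$ are positive. Orthogonality gives
$$\|r_{l-1}\|_n^2=\langle r_{l-1},y\rangle_n\le V\max_i|\langle r_{l-1},K_{x_i}\rangle_n|+\tfrac12\|r_{l-1}\|_n^2+\tfrac12\mathcal E_{\mathbf z}(f^\circ).$$
Therefore $d_l>0$ and
$$\Delta_{l-1}-\Delta_l=\frac{\langle r_{l-1},K_{z_l}\rangle_n^2}{d_l^2}\ge\frac{\omega^2\Delta_{l-1}^2}{4V^2d_l^2}.$$
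It follows that $\Delta_l^{-1}\ge\Delta_{l-1}^{-1}+\omega^2/(4V^2d_l^2)$. Summing and using (4.5) proves (4.6).

*The comparison function.* Take $\mathbf c$ from Lemma 3 and put
$$v=f_\rho-u_{\mathbf c},\qquad\varepsilon=j^{-1-\beta},\qquad\varphi=(\Sigma_n+\varepsilon)^{-1}v,\qquad f^\circ=u_{\mathbf c}+\frac1n\sum_{i\le n}\varphi(x_i)K_{x_i}.$$
Spectral calculus gives $\|\varphi\|_n^2\le\|v\|_K^2/(4\varepsilon)$, and $f_\rho-f^\circ=\varepsilon\varphi$. So we may take $V=|\mathbf c|_1+\|v\|_K/\sqrt\varepsilon$, and $\|f_\rho-f^\circ\|_n^2\le\varepsilon\|v\|_K^2$.

Since $f^\circ$ does not depend on the labels, $\mathbb E[\mathcal E_{\mathbf z}(f^\circ)-\mathcal E_{\mathbf z}(f_\rho)]=\mathbb E\|f^\circ-f_\rho\|_n^2$. By (4.6) and Lemma 3,
$$\mathbb E\big[\mathcal E_{\mathbf z}(f_j)-\mathcal E_{\mathbf z}(f_\rho)\big]\le C(1+N^{-\theta}/\varepsilon)j^{-\gamma}+C\varepsilon N^{-\theta}\le Ca_j.\qquad\square$$

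### 4.3. Estimate of the learning rates

**Proof of Theorem 1.** If $k<c_0$, output zero, which has risk at most $1\le Ca_k$. Otherwise run Table 2.2 with
$$j=\min\{\lfloor k/c_0\rfloor,\lfloor j_*\rfloor\},\qquad t=j/n+a_j.$$
The output has at most $k$ centers, and $t\le C\Psi_k$ by (3.1). Lemma 3 gives $\mathbb E\|f_\rho\|_*^2\le C$. Proposition 1 then yields
$$\mathbb E\|\tilde f-f_\rho\|_n^2\le Ct,\qquad\mathbb E\|\tilde f\|_*^2\le C.\tag{4.7}$$

Let $T$ be as in the proof of Proposition 1. It is an average of independent variables in $[0,1]$, so $\mathbb Ee^{NT}\le\exp((e-1)Nj^{-\beta})$. Hence $T\le2j^{-\beta}+(\log n)/N$ with probability at least $1-1/n$. Let $\Omega$ be the event that this bound holds and that Lemma 1 holds for $r=n$ and $r=N$. Then $\mathbb P(\Omega^c)\le5/n$.

The variational principle gives $\hat\tau\le T$. By (4.1), on $\Omega$ we have $\lambda+\ell_N\le Cj^{-1-\beta}$. Lemma 1 and Proposition 2 now give, on $\Omega$,
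$$\|\tilde f-\bar f\|_\mu^2\le(2\lambda+\ell_N)\|\tilde f-\bar f\|_K^2\le Ca_j\|\tilde f\|_*^2,$$
$$\|\tilde f-f_\rho\|_\mu^2\le2\|\tilde f-f_\rho\|_n^2+\ell_n(1+\|\tilde f\|_*)^2.$$
Truncation does not increase the error, and it bounds the squared error by 4 outside $\Omega$. By (4.7) and (4.1), the risk is at most $C(t+\ell_n)\le C\Psi_k$. □

**Proof of Theorem 3.** Apply Lemma 2 to $f_{\hat\jmath}$. Then use the definition of $\hat\jmath$, the inequality $\mathcal E_{\mathbf z}(\pi f_j)\le\mathcal E_{\mathbf z}(f_j)$ and Proposition 3. This bounds the risk by
$$C\min_{1\le j\le k}\Big(a_j+\frac{j\log(2N)}n\Big)\le C\log(2N)\Psi_k.\qquad\square$$

## 5. Lower bounds

We use Assouad's method (see Tsybakov, 2009). As in Singh et al. (2008) and Niyogi (2013), some of the problems differ in a feature that the sample is unlikely to reveal. Here that feature is a single center of probability about $1/N$, whose kernel section determines $J$ independent signs elsewhere.

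### 5.1. Reduction to a hypercube

Call a family of problems indexed by $\sigma\in\{-1,1\}^J$ a *hypercube of energy $D$* if it has the following properties.

1. The labels are $\pm1$, and the regression functions satisfy $|f_\sigma|\le1/2$.
2. There is a set $H$, of probability at most $1/(2N)$ in every problem, outside which the marginal does not depend on $\sigma$. The kernel on $H^c\times H^c$ does not depend on $\sigma$.
3. Almost everywhere outside $H$, $f_\sigma=f^0+h\sum_i\sigma_i\psi_i$ with $f^0$ independent of $\sigma$. The $\psi_i$ have disjoint supports outside $H$, have equal norms, and are orthogonal to $f^0$. The energy is $D=Jh^2\|\psi_1\|_\mu^2$.
4. If no input lies in $H$, then every $k$-center output is orthogonal in $L^2(\mu)$ to all but at most $k$ of the $\psi_i$.

**Lemma 5.** *Suppose that for every even $J$ with $2\le J\le2\sqrt n$, the model contains a hypercube of energy at least $ca_J$. Then every $k$-center Gram learner has worst-case risk at least $c\Psi_k$. If the kernel is fixed, this holds for every $k$-center learner, and every learner has worst-case risk at least $c\Psi_\infty$.*

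**Proof.** With probability at least $1/2$, no input lies in $H$. Condition on this event. The inputs are then independent, with a common law that does not depend on $\sigma$ and is at most $2\mu$. For each learner in the statement, the output outside $H$ is obtained from the sample by a rule that does not depend on $\sigma$.

Take $J=2\lfloor j_*\rfloor$. By (3.1), $a_J\ge cj_*/n$. Both models are closed under shrinking the regression function, so we may arrange that $cj_*/n\le D\le J/(22n)$.

Two laws on $\{-1,1\}$ with means $a,b\in[-\frac12,\frac12]$ have Kullback–Leibler divergence at most $\frac43(a-b)^2$. If two sign vectors differ in one coordinate, the conditional laws of their samples therefore have divergence at most $\frac{32}3nD/J<\frac12$. By Pinsker's inequality, their total variation distance is at most $1/2$.

For uniform $\sigma$, we thus have $\sigma_i\langle\hat f,\psi_i\rangle_\mu\le0$ with conditional probability at least $1/4$, for each $i$. Bessel's inequality shows that the average unconditional risk is at least $D/8\ge c\Psi_\infty$.

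If $k\ge j_*$, then $a_k\le2j_*/n$ and we are done. Otherwise take $J=2k$. By property 4, the output is orthogonal to at least half of the $\psi_i$ whenever no input lies in $H$. The risk is then at least $D/4\ge ca_k$. □

### 5.2. The source model

**Proof of Theorem 2.** Take orthonormal vectors $e_0,\dots,e_J$, and put
$$w=\tfrac14\,3^{-\beta}J^{-1-\beta},\qquad\psi_i=\mathbf 1_{\{e_i\}}-\mathbf 1_{\{-e_i\}}\quad(1\le i\le J).$$
Each marginal below gives mass $w$ to each of $\pm e_1,\dots,\pm e_J$. It may give mass $1/(2N)$ to one further point, and it puts the remaining mass on $e_0$.

These marginals satisfy the eigenvalue condition. For $j=1$ the condition is trivial. For $2\le j\le2J+1$, project out the sections at $e_0$ and at the further point. The remaining trace is at most $2Jw\le(3J)^{-\beta}\le j^{-\beta}$. For $j\ge2J+2$ the tail is zero.

*First family.* Use no further point, and let
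$$g_\sigma=\tfrac12(2Jw)^{-1/p}\sum_i\sigma_i\psi_i.$$
On the support of $\mu$ we have $L_K\psi_i=w(F(1)-F(-1))\psi_i$. Hence $h\ge\frac\nu2w(2Jw)^{-1/p}$ and
$$D=2Jwh^2\ge cJ^{-\gamma}.$$

*Second family.* Give mass $1/(2N)$ to $u_\sigma=J^{-1/2}\sum_i\sigma_ie_i$, and let $H$ be the set of all $2^J$ such points. Put $g_\sigma=\frac12(2N)^{1/p}\mathbf 1_{\{u_\sigma\}}$. Then
$$f_\sigma=\tfrac12(2N)^{-\theta/2}K_{u_\sigma},\qquad K_{u_\sigma}(\pm e_i)=F(\pm\sigma_iJ^{-1/2}),\qquad K_{u_\sigma}(e_0)=F(0).$$
The even part of $F$ supplies $f^0$. The odd part gives $h\ge\frac\nu4(2N)^{-\theta/2}J^{-1/2}$, so
$$D\ge cJ^{-1-\beta}N^{-\theta}.$$

In both families $|f_\sigma|\le\|g_\sigma\|_{L^p(\mu)}=1/2$. To check property 4, suppose that no input lies in $H$ and that neither $e_i$ nor $-e_i$ is a center. All centers are then orthogonal to $e_i$, so the output takes the same value at $e_i$ and $-e_i$. It is therefore orthogonal to $\psi_i$.

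One of the two families has energy at least $ca_J$. Lemma 5 proves claims 1 and 2.

For claim 3 we use the fact that the risk of a linear rule depends only on second moments (Donoho, Liu, & MacGibbon, 1990). Keep the marginal of the first family. Choose $g=\pm\frac12(2w)^{-1/p}\psi_I$, with a uniform sign and a uniform index $I$, and add independent noise $\pm\frac12$ to form the labels.

Then $f_\rho=\sum_ib_i\psi_i$, where the vector $(b_i)$ has mean zero and covariance $h^2/J$ times the identity, with $h^2\ge cw^\theta$. If $n_i$ labeled inputs equal $\pm e_i$, the best linear estimate of $b_i$ has mean squared error $(J/h^2+4n_i)^{-1}$. Since $\mathbb En_i=2nw$, Jensen's inequality bounds the average risk below by
$$\frac{2wJ}{J/h^2+8nw}\ge c\min\{J^{-\gamma_0},J/n\}.$$
Take $J=\lceil n^{1/(\gamma_0+1)}\rceil\le2\sqrt n$. □

### 5.3. The smooth model

**Proof of Theorem 4.** Let $\mu$ be uniform. Fix a smooth function $\psi$ with $0\le\psi\le1$ and maximum 1, supported inside the unit cube.

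Place rescaled copies $\psi_1,\dots,\psi_J$ in disjoint subcubes of $[0,\frac12]^d$ of side $(2\lceil J^{1/d}\rceil)^{-1}$. Place one more copy $\psi_*$ in a cube $H\subset[\frac12,1]^d$ of side $N^{-1/d}/2$. Let $u_i$ and $u_*$ be points where these copies equal 1. Then $\mu(H)\le1/(2N)$ and $\|\psi_i\|_\mu^2\asymp1/J$. Recall that $\beta=\theta=s/d$, and let $c_1=c_1(s,d)>0$ be small.

If $J^{-1-\beta}>N^{-\beta}$, take
$$K(u,x)=c_1J^{-\beta}\sum_i\psi_i(u)\psi_i(x),\qquad f_\sigma=\frac1J\sum_i\sigma_iK_{u_i}.$$
Then $h=c_1J^{-1-\beta}$ and $D\ge cJ^{-\gamma}\ge ca_J$.

If $J^{-1-\beta}\le N^{-\beta}$, take $K^\sigma(u,x)=c_1\langle\Phi_\sigma(u),\Phi_\sigma(x)\rangle$, where
$$\Phi_\sigma(x)=\big(J^{-\beta/2}\psi_i(x)+\sigma_iJ^{-1/2}N^{-\beta/2}\psi_*(x)\big)_{i\le J}.$$
Let $f_\sigma=K^\sigma_{u_*}$. Outside $H$ this equals $h\sum_i\sigma_i\psi_i$ with $h=c_1(J^{-1-\beta}N^{-\beta})^{1/2}$. Again $D\ge ca_J$.

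Both kernels are positive semi-definite. Each is a sum of products of two bumps, and these products have disjoint supports. Their amplitudes are $c_1J^{-\beta}$, $c_1N^{-\beta}$ or, for the cross terms, $h$. In the second case
$$h\le c_1N^{-\beta}\le2^\beta c_1J^{-\beta},$$
because $J\le2N$. Every amplitude is thus at most $Cc_1$ times the $s$-th power of the smaller side length involved. The $C^s$ norm is therefore at most $Cc_1$, which is at most $1/2$ for small $c_1$.

On $H^c\times H^c$ the kernel does not depend on $\sigma$. A section centered outside $H$ is nonzero on the support of at most one $\psi_i$, which gives property 4. Lemma 5 completes the proof. □

## 6. Conclusion and discussion

For Mercer kernels, in the two models studied here, unlabeled data play both roles suggested by Chen et al. (2013). They reveal centers that the labeled sample has missed, which lowers the error and the size of the expansion. The gain stops once the term $n^{-\gamma/(\gamma+1)}$ dominates. Three questions remain.

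1. The proofs use positive semi-definiteness to learn the missed centers from the labels. They do not cover general indefinite or nonsymmetric kernels.
2. In the source model with $\beta>0$, we prove optimality for Table 2.2, whose parameters depend on $p$ and $\beta$. We do not know whether Table 2.1 attains the same exponent there.
3. Theorem 2 requires an ambient dimension that grows with $n$. The optimal rate for the Gaussian kernel in smaller dimensions is not determined here.
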